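\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\lb}{\bar\lambda}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Learning Activity Episodes Nonparametrically from Spline, Harmonic and Generic Daily Rhythms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Human activity is often described as a sequence of episodes separated by inactive periods, although event logs do not record where an episode begins. We show that the daily rhythm of episode starts can replace both timeouts and parametric models for the episodes. Episodes start according to an unknown periodic hazard and are drawn independently from an unknown law. That law is only required to have a density, a finite mean number of events, and positive mass on one-event episodes. Gaps within an episode may be arbitrarily dependent and arbitrarily heavy-tailed. If the hazard has two rough points that are not a period apart, one infinite trajectory determines the hazard and the episode law. This covers all nonconstant step functions, all nonconstant splines and log-splines with simple knots, and a Baire-generic set of smooth hazards. Nonconstant entire hazards, including the usual harmonic models, are identified within the union of the two classes. On that union, identification holds if and only if the hazard is nonconstant. Over compact parameter sets, a minimum distance estimator is then strongly consistent and yields asymptotically optimal fixed-window rules for labelling episode starts.
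\end{abstract}

\noindent{Keywords: circadian rhythm; clustered point processes; heavy tails; nonparametric identification; sessions.}

\section{Introduction}

Records of e-mails, posts and clicks are routinely summarized in terms of sessions, or \textit{episodes}. Analysts report how often a user becomes active, how long the user stays, and how much is done in one sitting. None of these quantities is observed, since a log does not say which events open an episode. This raises a basic question: are episodes determined by the data, or by the assumptions used to extract them?

There are two main ways of extracting them. The first cuts the record at every gap longer than a timeout, possibly chosen from a fitted mixture \citep{Halfaker}. \citet{Meiss} found power-law gaps in Web traffic, and session statistics that depended strongly on the timeout, with no preferred value. The second fits a generative model. \citet{Malmgren} let non-overlapping episodes start at a periodic rate, and fitted the rate and the episode size distribution by simulated annealing. \citet{Zhang} introduced a marked process with active and inactive states and developed composite likelihood inference for a parametric specification. Both models use independent exponential gaps within an episode, whereas human inter-event times are often heavy-tailed and dependent \citep{Barabasi,Karsai}. Neither paper addresses whether episodes remain determined when that assumption is removed.

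To our knowledge, existing identification theory does not settle the matter. Nonparametric results for hidden Markov models, including seasonal ones, use finitely many hidden states and conditionally independent observations \citep{Gassiat16,Alexandrovich,Touron}, or an additive noise structure \citep{Gassiat20}. A general episode has unbounded memory and no such structure. For mixtures, a variable that shifts the weights but not the components gives only partial identification \citep{Henry}, and \citet{Jochmans} obtain point identification by adding tail restrictions.

In this article we keep only the skeleton of the model of \citet{Zhang}: the clock governs when an episode starts, and episodes are independent copies of a random finite pattern. The pattern must have a density, a finite mean size and a positive chance of consisting of one event, and is otherwise arbitrary. In particular, a long gap may be more likely to lie inside an episode than between two. We prove that the hazard and the whole episode law are identified for two classes of nonconstant hazards. Hazards with two rough points, not a period apart, are identified against all alternatives. Entire hazards are identified against alternatives from either class. The classes contain the spline hazards that \citet{Zhang} fit to data and the harmonic hazards in their simulations. Under a constant hazard, identification always fails.

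The difficulty is that, after the start of the record, the user is never known to be inactive. Any finite window might lie inside one long episode. Such windows, however, depend on the clock only through a convolution of the rate of episode starts, while a gap between episodes carries the hazard itself as a factor. We separate the two at high frequencies. For a jump or a kink, the idea is related to regression kink designs \citep{Card}. For general roughness we adapt the slowly growing exponential weights used for heavy-tailed convolutions by \citet{Foss}. For entire hazards we use a variant of the Wiman--Valiron method \citep{Hayman}.

Section 2 explains why a rhythm is needed. Section 3 defines the model and Section 4 the estimator. Section 5 states the results, and Section 6 discusses what is left open. Proofs are collected in the supplementary material.

\section{Episodes without a rhythm}\label{sec:const}

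Suppose that inactive periods are exponential with a constant rate. Fix $\beta\in[0,1)$ and, independently with probability $\beta$, declare each inactive period after the first to be a gap inside an episode. The merged episodes are again independent and identically distributed, and they are separated by exponential periods with the same rate. No event has moved, but the mean episode size has been divided by $1-\beta$. No amount of data and no goodness-of-fit test can choose among these descriptions.

When the rate varies over the day, the construction breaks down, because the merged episodes contain gaps whose law depends on the clock. The question is whether some other change of the episode law, combined with a change of the hazard, could still go undetected.

\section{Model formulation}\label{sec:model}

Take the period, which is assumed known, as the unit of time, and write $\TT=\mathbb{R}/\mathbb{Z}$. We observe event times $T_1<T_2<\cdots$ with marks $X_l$ in a finite set. The first event of an episode is its \textit{parent}. The label $Y_l$, which equals one for a parent and zero otherwise, is not observed.

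A \textit{pattern} is a sequence $w=(x_0,d_1,x_1,\ldots,d_k,x_k)$ of marks $x_i$ and gaps $d_i>0$. We write $k(w)=k$ and $|w|=d_1+\cdots+d_k$. Let $\cW_k$ be the set of patterns with $k$ gaps, and equip $\cW=\bigcup_{k\ge0}\cW_k$ with the product $\dd w$ of counting and Lebesgue measures. Let $\cQ$ be the set of probability densities $q$ on $\cW$ such that
\begin{equation}\label{Q}
\int k(w)q(w)\,\dd w<\infty,\qquad q_0:=\int_{\cW_0}q(w)\,\dd w>0 .
\end{equation}
No moment, smoothness or independence condition is placed on the gaps. Let $\cL$ be the set of measurable $1$-periodic functions that are bounded away from zero and infinity. Functions that agree almost everywhere are regarded as equal.

The parameter is $\theta=(\lambda,q)\in\cL\times\cQ$. The user is inactive at time zero. If an inactive period begins at time $s$, the next parent time has density
\[
K(s,t)=\lambda(t)\exp\Big\{-\int_s^t\lambda(u)\,\dd u\Big\},\qquad t>s .
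\]
The episode opened by this parent is drawn from $q$, independently of the past. The next inactive period begins at its last event. We denote the law of $(T_l,X_l)_{l\ge1}$ by $\PP_\theta$.

In \citet{Zhang}, an episode has a shifted Poisson number of alternating segments of shifted Poisson lengths, with exponential gaps. This law satisfies \eqref{Q}. The merging operation of Section~\ref{sec:const} maps $\cQ$ into itself.

\section{Estimation}\label{sec:est}

\subsection{Pattern frequencies}

Let $W_{l,k}$ be the pattern formed by events $l,\ldots,l+k$. Section A.1 shows that there is a density $P_t(w)$ such that, for each Borel set $B\subset\TT\times\cW_k$, almost surely
\begin{equation}\label{freq}
\hat P_N(B):=\frac1N\sum_{l=1}^{N-k}I\{(T_l\bmod 1,W_{l,k})\in B\}\longrightarrow P_\theta(B):=\int_BP_t(w)\,\dd t\,\dd w .
\end{equation}
We call $\theta$ and $\theta'$ \textit{equivalent} if $P_\theta=P_{\theta'}$ on $\TT\times\cW_k$ for every $k$. If they are not equivalent, then \eqref{freq} shows that $\PP_\theta$ and $\PP_{\theta'}$ are mutually singular, so that one trajectory distinguishes them.

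\subsection{Minimum distance estimation and labelling}

Let $B_1,B_2,\ldots$ enumerate, over all $k$, the rectangles in $\TT\times\cW_k$ with rational endpoints and fixed marks. Given a parameter set $\Theta$, let $\hat\theta_N$ be a minimizer over $\Theta$ of
\[
C_N(\theta)=\sum_{i\ge1}2^{-i}\,|\hat P_N(B_i)-P_\theta(B_i)| .
\]

A \textit{labelling rule of width $k$} guesses $Y_l$ from $T_l\bmod1$ and the pattern of events $l-k,\ldots,l+k$. Timeouts are rules of width one. Let $R_\theta(\delta)$ be the long-run fraction of events that a rule $\delta$ mislabels under $\theta$. Among rules of width $k$, it is minimized by the rule $\delta_{\theta,k}$ that selects the more probable label. We use the plug-in rule $\delta_{\hat\theta_N,k}$.

\section{Theoretical properties}\label{sec:theory}

We begin by defining a rough point. The simplest examples are jumps of a step function and knots of a spline, but infinitely differentiable functions can have rough points too.

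Write $e_j(t)=e^{2\pi ijt}$, and let $A$ be the algebra of functions $f=\sum_j\hat f_je_j$ with $\|f\|_A=\sum_j|\hat f_j|<\infty$. For positive numbers $\alpha_n,H_n$, define
\[
\omega_n(j)=\exp\{\min(\alpha_n|j|,H_n)\}-1,\qquad D_nf=\sum_j\omega_n(j)\hat f_je_j .
\]
For $\lambda\in A$, put $\epsilon_n=\|D_n\lambda\|_A$. The sequence $(\alpha_n,H_n)$ is \textit{admissible} if $0<\epsilon_n\to0$ and $\alpha_n=o(\epsilon_n)$. In that case $D_n\lambda/\epsilon_n$ describes the fine-scale part of $\lambda$. A point $\tau\in\TT$ is \textit{rough} for $\lambda\in\cL$ if one of the following holds.
\begin{description}
\item{(R1)} There is no neighborhood of $\tau$ on which $\lambda$ agrees almost everywhere with a continuous function.
\item{(R2)} $\lambda\in A$ and, for some admissible sequence, every $h\in A$ with $\|hD_n\lambda\|_A=o(\epsilon_n)$ vanishes at $\tau$.
\end{description}
Let $\cR$ be the set of $\lambda\in\cL$ having two rough points whose difference is not a period of $\lambda$. Let $\cE$ be the set of $\lambda\in\cL$ that extend to entire functions. It contains the positive trigonometric polynomials, including constants, the exponentials of trigonometric polynomials, and finite mixtures of von Mises or wrapped normal curves.

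The next two theorems are the main results.

\begin{theorem}\label{thm:rough}
Let $\theta\in\cR\times\cQ$. If $\theta'\in\cL\times\cQ$ is equivalent to $\theta$, then $\theta'=\theta$.
\end{theorem}

\begin{theorem}\label{thm:entire}
Let $\theta=(\lambda,q)\in\cE\times\cQ$ with $\lambda$ nonconstant. If $\theta'\in(\cE\cup\cR)\times\cQ$ is equivalent to $\theta$, then $\theta'=\theta$.
\end{theorem}

\noindent
Sections A.2 and A.3 contain the proofs. Neither theorem needs a lower bound on the amplitude of the rhythm. Together with Section~\ref{sec:const}, they give a dichotomy.

\begin{corollary}\label{cor}
Consider the model $(\cE\cup\cR)\times\cQ$ and a parameter $\theta=(\lambda,q)$ in it. If $\lambda$ is nonconstant, then $\PP_\theta$ and $\PP_{\theta'}$ are mutually singular for every other $\theta'$ in the model. If $\lambda$ is constant, then $\PP_{\theta'}=\PP_\theta$ for a continuum of parameters $\theta'$, whose mean episode sizes are unbounded.
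\end{corollary}

The following lemma, proved in Section A.4, describes the extent of $\cR$. A spline of degree $\ell\ge1$ has simple knots if it has $\ell-1$ continuous derivatives.

\begin{lemma}\label{lem:examples}
\textup{(a)} Every $\lambda\in\cL\cap A$ that is not real analytic has at least one rough point.

\noindent\textup{(b)} A nonconstant $\lambda\in\cL$ belongs to $\cR$ if it is a step function, or if $\lambda$ or $\log\lambda$ is a periodic spline with simple knots.

\noindent\textup{(c)} The class $\cR$ contains a dense $G_\delta$ subset of the positive functions in $C^\infty(\TT)$.
\end{lemma}

\noindent
Consequently, with a nonconstant hazard from either family in \citet{Zhang}, all of their Poisson and exponential assumptions can be dropped without losing identification. For splines, the degree and the knots need not be known.

We turn to estimation. Measure the distance between parameters by
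\[
\Delta(\theta,\theta')=\int_0^1|\lambda-\lambda'|\,\dd t+\int\{1+k(w)\}\,|q(w)-q'(w)|\,\dd w .
\]

\begin{theorem}\label{thm:est}
Let $\theta_0=(\lambda_0,q)\in\Theta\subset\cL\times\cQ$ be the true parameter, and assume that
\begin{description}
\item{\textup{(3.1)}} $\Theta$ is compact for $\Delta$, and its hazards have common positive lower and upper bounds;
\item{\textup{(3.2)}} either $\lambda_0\in\cR$, or $\lambda_0$ is nonconstant and $\Theta\subset(\cE\cup\cR)\times\cQ$.
\end{description}
Then, almost surely, $\Delta(\hat\theta_N,\theta_0)\to0$ and $R_{\theta_0}(\delta_{\hat\theta_N,k})\to R_{\theta_0}(\delta_{\theta_0,k})$ for every $k$.
\end{theorem}

\noindent
See Section A.5 for the proof. The episode law is thus recovered in total variation, along with the mean episode size, and the fitted rule does asymptotically as well as one that knows $\theta_0$. Condition (3.1) allows infinite-dimensional sets. For example, one may take hazards with common bounds and bounded variation, together with densities having a common lower bound on $q_0$, a bounded moment of $k(w)$ of some order above one, and a common $L^1$ modulus of continuity and tail bound on each $\cW_k$.

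\section{Discussion}

For the rhythms covered here, episodes are a property of the event stream, even when no timeout separates them. The assumption that does the work is that episodes are independent and that their law does not depend on the clock. It cannot simply be discarded: if the law could depend arbitrarily on the start time, the merging construction of Section~\ref{sec:const} would apply to every hazard.

We have not proved identification for every nonconstant hazard. Examples outside $\cE\cup\cR$ include analytic hazards with complex singularities, and hazards with a single rough point per period. We also do not know whether Theorem~\ref{thm:entire} holds against all alternatives in $\cL$, or whether the condition $q_0>0$ is necessary. Finally, Theorem~\ref{thm:est} provides neither a rate nor an efficient algorithm. By Section~\ref{sec:const} and continuity, consistency cannot be uniform as the amplitude of the rhythm tends to zero, and quantifying this loss is a natural next problem.

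\newpage
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section*{A. Proofs of main results}

A prime on a function refers to the parameter $\theta'$, and a dot denotes a derivative. We use two standard facts about $A$ \citep{Katznelson}: an element without zeros is invertible (Wiener's lemma), and the elements of a proper ideal have a common zero.

\subsection*{A.1. Proof of \eqref{freq} and basic identities}

Put $\lb=\int_0^1\lambda$ and define the periodic functions
\[
\chi(t)=c\exp\Big(\lb t-\int_0^t\lambda\Big),\qquad \phi=1/\chi,\qquad\psi=\lambda\chi ,
\]
where the scale $c>0$ is at our disposal. Then
\begin{equation}\label{K}
K(s,t)=\phi(s)e^{-\lb(t-s)}\psi(t),\qquad \psi=\lb\chi-\dot\chi,\qquad \chi(t)=\int_0^\infty e^{-\lb s}\psi(t+s)\,\dd s .
\end{equation}

The parent times modulo one form a Markov chain. Its transition density is bounded above and below by positive constants that depend only on the bounds for $\lambda$, because this is true of $K(s,\cdot)$ wrapped on $\TT$. The chain therefore has a unique stationary density, with the same bounds. Started from this density, the sequence of triples (time of day of the parent, episode, following gap) is stationary and ergodic. The actual law of the sequence is absolutely continuous with respect to the stationary one. Let $a$ be the stationary density divided by the mean episode size.

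Fix $k\ge1$, and let $F$ be a bounded function of the marks, gaps and labels of the events within $k$ places of a focal event. Write $F_l$ for its value at event $l$. A \textit{configuration} consists of episodes $w_{-k},\ldots,w_k$, gaps $d_i$ preceding $w_i$ for $-k<i\le k$, and a choice of focal event in $w_0$. It determines $F$. Let $\mu$ be the product of $\prod_iq(w_i)\dd w_i\prod_ie^{-\lb d_i}\dd d_i$ with counting measure on the focal event. By \eqref{Q}, $\mu$ is finite. Let $s_i$ be the time of the parent of $w_i$ relative to the focal event.

Apply the ergodic theorem to sums over episodes, which are dominated by a multiple of the episode size. For bounded periodic $g$, we obtain $N^{-1}\sum_{k<l\le N}g(T_l)F_l\to\int_0^1g\rho_F$ almost surely, where
\begin{equation}\label{rho}
\rho_F(t)=\int F\,a(t+s_{-k})\prod_{i=-k+1}^{k}\phi(t+s_i-d_i)\,\psi(t+s_i)\,\dd\mu .
\end{equation}
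This proves \eqref{freq}. If $\theta$ and $\theta'$ are equivalent, then $\rho_F=\rho'_F$ whenever $F$ does not involve labels. Under $\mu$, each $s_i$ with $i\ne0$ has an absolutely continuous law. So does $s_0$ on the set where the focal event is not a parent, and $s_0=0$ elsewhere.

Let $\nu$ be the subprobability density of $|w|$ on $\{k(w)\ge1\}$. The frequency of episode ends at each time of day is $b=q_0a+\nu*a$. By stationarity,
\[
p(t):=\frac{a(t)}{\lambda(t)}=\chi(t)\int_0^\infty e^{-\lb s}(b\phi)(t-s)\,\dd s .
\]
Hence $p$ is positive and Lipschitz, and
\begin{equation}\label{ode}
\dot p=b-a=-(1-q_0)a+\nu*a .
\end{equation}
The frequency of all events is $a+m*a$, where $m\in L^1$ is the intensity of the non-parent events of an episode, timed from its parent. For equivalent parameters, $a+m*a=a'+m'*a'$. The Riemann--Lebesgue lemma then gives
\begin{equation}\label{dom}
|\hat a'_j|\le C|\hat a_j|\quad\text{for all large }|j| .
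\end{equation}

Let $r(w)$ be the density of the event that an episode begins with, or equals, $w$. Write $v\,d\,z$ for the patterns $v$ and $z$ joined by a gap $d$. Then $q(w)=r(w)-\sum_x\int r(w\,s\,x)\,\dd s$, so $r$ determines $q$. Define $V_t(w)$ as $\phi(t+|w|)$ times the part of $P_t(w)$ in which the last event ends an episode. Splitting a pattern at its last inactive gap gives
\begin{equation}\label{P}
P_t(w)=(a*m_w)(t)+\sum_{w=v\,d\,z}V_t(v)\,e^{-\lb d}\,\psi(t+|v|+d)\,r(z).
\end{equation}
The first term accounts for occurrences inside a single episode. Here $m_w$ is the measure of the time from the parent to the start of the occurrence, and $\int_{\cW_k}\|m_w\|\,\dd w$ is at most the mean episode size.

Similarly, let $\Phi_t(w)$ be the density of the pattern that starts with a parent at time $t$. Let $G_t(w)$ be $\phi(t+|w|)$ times the part of $\Phi_t(w)$ in which the last event ends an episode. Then
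\begin{align}
\Phi_t(w)&=r(w)+\sum_{w=v\,d\,z}G_t(v)\,e^{-\lb d}\,\psi(t+|v|+d)\,r(z),\label{Phi}\\
\chi(t+|w|)\,G_t(w)&=q(w)+\sum_{w=v\,d\,z}G_t(v)\,e^{-\lb d}\,\psi(t+|v|+d)\,q(z).\label{G}
\end{align}

\subsection*{A.2. Proof of Theorem \ref{thm:rough}}

We first show that $D_n$ obeys an asymptotic product rule. Fix an admissible sequence and write $|f|_n=\|D_nf\|_A$. Let $\cO$ and $\cO_0$ be the sets of $f\in A$ with $|f|_n=O(\epsilon_n)$ and $|f|_n=o(\epsilon_n)$, respectively.

\begin{lemma}\label{lem:leibniz}
\textup{(i)} Trigonometric polynomials belong to $\cO_0$. If $f\in\cO$ and $g\in L^1$, then $g*f\in\cO_0$.

\noindent\textup{(ii)} If $f_1,\ldots,f_L\in\cO$, then
\[
\Big\|D_n\prod_if_i-\sum_i(D_nf_i)\prod_{l\ne i}f_l\Big\|_A=o(\epsilon_n),
\]
uniformly when each $f_i$ is replaced by an arbitrary translate. In particular, $\cO$ is an algebra.

\noindent\textup{(iii)} If $f\in\cO_0$, then $e^f\in\cO_0$. If $f\in\cO$ has no zeros, then $1/f\in\cO$.
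\end{lemma}

\noindent\textit{Proof.}
For fixed $j$, $\omega_n(j)=O(\alpha_n)=o(\epsilon_n)$. With the Riemann--Lebesgue lemma, this gives (i).

The function $\log(1+\omega_n)$ is subadditive and $\alpha_n$-Lipschitz. For all translates, the norm in (ii) is at most
\[
\sum_{j_1,\ldots,j_L}\Big|\omega_n\Big(\sum_ij_i\Big)-\sum_i\omega_n(j_i)\Big|\prod_i|\hat f_{i,j_i}| .
\]
Fix $J$. By the Lipschitz property, the terms with at most one $|j_i|>J$ contribute $O(\alpha_n)$. In the other terms, bound the difference by $\prod_i\{1+\omega_n(j_i)\}-1$ and expand. Products of two or more weights contribute $O(\epsilon_n^2)$. A single weight $\omega_n(j_i)$ is accompanied by an index $l\neq i$ with $|j_l|>J$. These terms contribute at most $C\epsilon_n\max_l\sum_{|j|>J}|\hat f_{l,j}|$, with $C$ independent of $J$. Letting $n\to\infty$ and then $J\to\infty$ proves (ii).

Subadditivity also gives
\begin{equation}\label{prod}
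|fg|_n\le|f|_n\|g\|_A+\|f\|_A|g|_n+|f|_n|g|_n ,
\end{equation}
and hence $|f^k|_n\le k|f|_n(\|f\|_A+|f|_n)^{k-1}$. Summing the exponential series proves the first claim in (iii). For the second, use Wiener's lemma to find a trigonometric polynomial $h$ with $\|1-hf\|_A<1/2$, and sum $1/f=h\sum_{k\ge0}(1-hf)^k$. \hfill$\square$

\medskip
The next lemma says that, at a rough point, the contribution of parents can be isolated from observable quantities. Let $\rho$ be a function of the form \eqref{rho}, where we allow one extra factor $\phi(t+s_*)$, with $s_*$ the relative time of an event in the configuration. Let $\rho^\circ$ be the same integral restricted to configurations whose focal event is a parent, with the factor $\psi(t+s_0)=\lambda(t)\chi(t)$ replaced by $\chi(t)$. For $F=1$ and no extra factor, $\rho^\circ=p$.

\begin{lemma}\label{lem:palm}
Let $\theta$ and $\theta'$ be equivalent, and let $\tau$ be rough for $\lambda$. Let $\rho$ and $\rho'$ be functions of the above form for $\theta$ and $\theta'$. Then $\rho^\circ$ and $\rho'^\circ$ are continuous. If $\rho=\rho'$ almost everywhere, then $\rho^\circ(\tau)/p(\tau)=\rho'^\circ(\tau)/p'(\tau)$.
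\end{lemma}

\noindent\textit{Proof.}
Apart from $F$, the integrand is the product of the factors $\lambda(t+s_i)$, $|i|\le k$, and of translates of the continuous functions $p,\phi,\chi$. In every factor whose shift $s_i$ has an absolutely continuous law, approximate $\lambda$ in $L^1$ by uniformly bounded continuous functions. The resulting integrals converge uniformly in $t$. Thus $\rho^\circ$ and $\rho-\lambda\rho^\circ$ are continuous, and likewise for $\theta'$. Put $h=\rho^\circ-p\rho'^\circ/p'$. We must show that $h(\tau)=0$.

Suppose that (R1) holds. Both $\lambda\rho^\circ-\lambda'\rho'^\circ$ and, taking $F=1$, $\lambda p-\lambda'p'$ agree almost everywhere with continuous functions. So does
\[
\lambda h=(\lambda\rho^\circ-\lambda'\rho'^\circ)-(\rho'^\circ/p')(\lambda p-\lambda'p').
\]
If $h(\tau)\ne0$, division by $h$ near $\tau$ contradicts (R1).

Suppose that (R2) holds. We claim that
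\begin{equation}\label{classes}
\lambda,\lambda'\in\cO,\qquad p,\phi,\chi,p',\phi',\chi'\in\cO_0 .
\end{equation}
Since $p$ is Lipschitz, $p\in A$, and $|p|_n<\infty$ because $\omega_n$ is bounded. By \eqref{ode}, $p$ is a constant plus the convolution of $a$ with an integrable function. Hence $|p|_n\le\delta|\lambda p|_n+O(\alpha_n)$ for every $\delta>0$. Taking $\delta$ small and using \eqref{prod} gives $p\in\cO$. It follows that $a\in\cO$ and then that $p\in\cO_0$. Next, $a'\in\cO$ by \eqref{dom}, so $p'\in\cO_0$ and $\lambda'=a'/p'\in\cO$. Finally, $\log\chi$ is a constant plus the convolution of $\lambda$ with a sawtooth function, and similarly for $\log\chi'$. Lemma~\ref{lem:leibniz} now gives \eqref{classes}.

Apply Lemma~\ref{lem:leibniz}(ii) under the integral sign. In the norm of $A$,
\[
D_n\rho=\sum_{|i|\le k}\int F\,\Pi_i\,(D_n\lambda)(\cdot+s_i)\,\dd\mu+o(\epsilon_n),
\]
where $\Pi_i$ is the product of all factors other than $\lambda(\cdot+s_i)$, and $\|\Pi_i\|_A$ is bounded over configurations. The part with $i=0$ and $s_0=0$ equals $\rho^\circ D_n\lambda$. Every other part has norm at most
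\[
\sum_j\omega_n(j)|\hat\lambda_j|\,\beta_j,\qquad \beta_j=\sum_l\Big|\int F\,\hat\Pi_{i,l}\,e^{2\pi \mathrm{i}js_i}\,\dd\mu\Big| ,
\]
with the integral taken over a set on which $s_i$ has an absolutely continuous law. The $\beta_j$ are bounded. They tend to zero as $|j|\to\infty$, by the Riemann--Lebesgue lemma and dominated convergence in $l$. Therefore $D_n\rho=\rho^\circ D_n\lambda+o(\epsilon_n)$, and the same argument applies to $\rho'$. We conclude that
\[
hD_n\lambda=(\rho^\circ D_n\lambda-\rho'^\circ D_n\lambda')-(\rho'^\circ/p')(pD_n\lambda-p'D_n\lambda')=o(\epsilon_n).
\]
Since $h\in A$, (R2) gives $h(\tau)=0$. \hfill$\square$

\medskip
We now prove the theorem in three steps.

\medskip\noindent\textbf{Step 1: the process seen from a parent.}
Let $\tau$ be rough. If $F$ is a function of the pattern in $\cW_k$ starting at the focal event, then $\rho^\circ(t)=p(t)\int F\Phi_t\,\dd w$. Lemma~\ref{lem:palm} gives $\Phi_\tau=\Phi'_\tau$.

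Next let $F$ be a function of the gap $s$ before the focal event and of the pattern $v\in\cW_k$ preceding that gap. Then
\[
\rho^\circ(t)=\chi(t)\iint F(v,s)\,V_{t-s-|v|}(v)\,e^{-\lb s}\,\dd v\,\dd s .
\]
By Lemma~\ref{lem:palm}, $V_{\tau-s-|v|}(v)e^{-\lb s}=CV'_{\tau-s-|v|}(v)e^{-\lb's}$ for almost all $(v,s)$, with a constant $C>0$ that does not depend on $k$. Since $V$ and $V'$ are periodic and nonzero, $\lb=\lb'$. We choose the scale of $\chi'$ so that $V=V'$.

The function $t\mapsto\int_{\cW_k}FV_t\,\dd w$ is now the same under both parameters. It has the form allowed in Lemma~\ref{lem:palm}, with an extra factor $\phi$, and its $\rho^\circ$ is $p(t)\int FG_t\,\dd w$. A further application of the lemma yields
\begin{equation}\label{palm}
\Phi_\tau=\Phi'_\tau\quad\text{and}\quad G_\tau=G'_\tau\qquad\text{at every rough point }\tau .
\end{equation}

\medskip\noindent\textbf{Step 2: the hazard.}
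Let $\tau_1,\tau_2$ be rough points whose difference is not a period. For $f\in\{\lambda,\chi,\phi,\psi\}$, write $f_i(s)=f(\tau_i+s)$. By \eqref{K}, neither $\psi_1=\psi_2$ nor $\chi_1=\chi_2$ holds identically.

In this step we sum over marks, and denote by $r_1,r_2,q_1$ the resulting functions of one or two gaps. On $\cW_0$, \eqref{palm} says that $\gamma_i:=q_0\phi(\tau_i)=q_0'\phi'(\tau_i)$. Equations \eqref{Phi} and \eqref{G} give
\begin{align*}
\Phi_{\tau_i}(s)&=r_1(s)+\gamma_ie^{-\lb s}\psi_i(s),\\
G_{\tau_i}(s)&=q_1(s)\phi_i(s)+\gamma_iq_0e^{-\lb s}\lambda_i(s),\\
\Phi_{\tau_i}(s,u)&=r_2(s,u)+\gamma_ie^{-\lb s}\psi_i(s)r_1(u)+G_{\tau_i}(s)e^{-\lb u}\psi_i(s+u).
\end{align*}
Suppose that $\psi'\ne\psi$. The first formula and \eqref{palm} show that
\[
r_1(s)-r_1'(s)=\gamma_ie^{-\lb s}(\psi'-\psi)(\tau_i+s),\qquad i=1,2 .
\]
Multiplying by $e^{\lb s}$ and comparing $L^1$ norms over a period gives $\gamma_1=\gamma_2=:\gamma>0$. Hence the nonzero periodic function $\eta(s)=(\psi'-\psi)(\tau_i+s)$ does not depend on $i$. The third formula and \eqref{palm} now give
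\[
0=(r_2'-r_2)(s,u)+\gamma e^{-\lb s}\big\{\eta(s)r_1'(u)-\gamma e^{-\lb u}\psi_i(s)\eta(u)\big\}+G_{\tau_i}(s)e^{-\lb u}\eta(s+u).
\]
Subtracting the cases $i=1$ and $i=2$, we find for almost all $s,u>0$ that
\begin{equation}\label{shift}
\{G_{\tau_1}(s)-G_{\tau_2}(s)\}\,\eta(s+u)=\gamma^2e^{-\lb s}\{\psi_1(s)-\psi_2(s)\}\,\eta(u).
\end{equation}
For $s$ in a set of positive measure, $\eta(s+\cdot)$ is therefore a real multiple of $\eta$. If $j\ne0$, then $e_j(s)$ is real for only countably many $s$, so $\hat\eta_j=0$. Thus $\eta$ is a nonzero constant and cancels from \eqref{shift}. Inserting the formula for $G_{\tau_i}$, we obtain
\begin{equation}\label{sign}
q_1(s)\{\phi_2(s)-\phi_1(s)\}=\gamma e^{-\lb s}\big[q_0\{\lambda_1(s)-\lambda_2(s)\}-\gamma\{\psi_1(s)-\psi_2(s)\}\big].
\end{equation}

The function $\chi_1-\chi_2$ is continuous, periodic, nonzero and of mean zero. So there is a bounded interval $J\subset(0,\infty)$ on whose interior it is positive and at whose endpoints it vanishes. On $J$, the left side of \eqref{sign} is nonnegative. But $\lambda=\lb-\dot\chi/\chi$ and $\psi=\lb\chi-\dot\chi$, so the integral of the square bracket over $J$ equals
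\[
-\gamma\lb\int_J(\chi_1-\chi_2)<0 .
\]
This is a contradiction. Hence $\psi'=\psi$, and \eqref{K} gives $\chi'=\chi$ and $\lambda'=\lambda$.

\medskip\noindent\textbf{Step 3: the episode law.}
Equation \eqref{G} expresses $q$ on $\cW_k$ in terms of $G_{\tau_1}$, $\lb$, $\chi$, $\psi$ and the values of $q$ on shorter patterns. By \eqref{palm} and induction on $k$, $q'=q$. \hfill$\square$

\subsection*{A.3. Proof of Theorem \ref{thm:entire}}

If $\lambda'\in\cR$, apply Theorem~\ref{thm:rough} with the roles reversed. We may therefore assume that both hazards are entire. The idea is that one-event episodes make $a$ grow more slowly than $\chi$ in the complex plane, so that the first term in \eqref{P} becomes negligible. Put
\[
M(y)=\max_{|\mathrm{Im}\,z|\le y}|\lambda(z)|,\qquad I(y)=\int_0^yM(s)\,\dd s .
\]
Integration along vertical lines gives
\begin{equation}\label{chibound}
\big|\log|\chi(z)|\big|\le I(y)+O(1)\qquad\text{for }|\mathrm{Im}\,z|\le y .
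\end{equation}
The next lemma shows that this bound is nearly attained.

\begin{lemma}\label{lem:growth}
For each $\kappa\in(0,1)$ there are $y_n\to\infty$, $u_n\in(0,1)$, and horizontal segments $S_n$ of length $u_n$ at height $y_n-u_n$, such that, with $I_n=I(y_n)$,
\[
y_n=o(I_n),\qquad 1/u_n=O(I_n^{1/2}),\qquad M(y_n)=O(I_n^{3/2}),
\]
and such that $|\lambda|\ge1$ and $\log|\chi|\ge(1-\kappa)I_n$ on $S_n$.
\end{lemma}

\noindent\textit{Proof.}
Since $\lambda$ has a nonzero Fourier coefficient of nonzero index, $M(y)\ge Ce^{2\pi y}$ for some $C>0$. In particular, $y=o(I(y))$. By the three lines theorem, $\log M$ is convex. Let $u(y)$ be the reciprocal of its right derivative. On some interval $[y_0,\infty)$, $u$ is nonincreasing with values in $(0,1)$.

Fix $0<\delta\le\kappa/4$. Apply the weak-type maximal inequality to the finite measure $-\dd u$. Outside a set of finite Lebesgue measure, every $y\geq y_0$ satisfies $|u(s)-u(y)|\le\delta|s-y|$ for all $s\ge y_0$. Take such a $y$, large, and abbreviate $u=u(y)$, $M=M(y)$, $I=I(y)$. Integrating $1/u(s)$ gives
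\begin{equation}\label{wv}
M(y+\sigma u)\le M\,(1-\delta\sigma)^{-1/\delta},\qquad (y_0-y)/u\le\sigma<1/\delta .
\end{equation}
Integrating \eqref{wv} over $\sigma<0$, and using $M(s)\ge Me^{-(y-s)/u}$ from convexity, we get
\[
uM/2\le I\le uM/(1-\delta)+O(1).
\]
The choice $\sigma=-1/u$ in \eqref{wv} shows that $M\ge M(0)(\delta/u)^{1/\delta}\ge C_\delta u^{-3}$. Hence $1/u=O(I^{1/2})$ and $M=O(I^{3/2})$.

Choose $z$ with $\mathrm{Im}\,z=y$ and $|\lambda(z)|=M$, and put $f(h)=\lambda(z+uh)/\lambda(z)$. By \eqref{wv}, these functions form a normal family as $\delta\to0$ and $y\to\infty$. Every limit is entire and satisfies $|f(h)|\le e^{\mathrm{Im}\,h}$ and $f(0)=1$. By Liouville's theorem, it equals $e^{-ih}$. We may therefore fix $\delta$ so small that, for all large $y$ of the above kind, $f$ is as close as we wish to $e^{-ih}$ on $|h|\le10$. Integrating $\dot\chi/\chi=\lb-\lambda$, we obtain on this disc
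\[
\log|\chi(z+uh)|=C_z+uM\,\mathrm{Re}(\zeta e^{-ih})+E(h),\qquad|\zeta|=1,\quad|E(h)|\le\kappa I/10,
\]
with $C_z$ independent of $h$.

At the real $h\in[0,2\pi]$ that minimizes the middle term, \eqref{chibound} gives $C_z\ge uM-I-\kappa I/10-O(1)$. Let $h_*\in[0,2\pi]$ maximize that term. For a small constant $c>0$ and $|h-h_*|\le2c$,
\[
\log|\chi(z+uh)|\ge2uM-I-3\kappa I/10-O(1)\ge(1-\kappa)I ,
\]
and $|\lambda(z+uh)|\ge M/2\ge1$. Take $u_n=cu(y_n)$ and the segment given by $h\in h_*-ic+[0,c]$. \hfill$\square$

\medskip
Apply the lemma with $\kappa=q_0/4$. Let $\cS$ be the set of $f\in L^1(\TT)$ such that
\[
\sup_j|\hat f_j|\,e^{2\pi|j|y_n}\le\exp\{(1-q_0/2+o(1))I_n\}.
\]
This is a vector space of entire functions. It contains the trigonometric polynomials, and it is stable under multiplication by them and under convolution with finite measures. Summing the Fourier series shows that, for $f\in\cS$ and large $n$,
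\begin{equation}\label{small}
|f|\le e^{I_n}\ \text{ on }\ |\mathrm{Im}\,z|\le y_n-u_n/2,\qquad |f/\chi|\le e^{-q_0I_n/5}\ \text{ on }S_n .
\end{equation}
A nonzero trigonometric polynomial has modulus at least $e^{-O(y_n)}$ on $S_n$, where also $|\psi/\chi|\ge1$. Therefore
\begin{equation}\label{free}
h\psi\in\cS\ \text{ for a trigonometric polynomial }h\quad\Longrightarrow\quad h=0 .
\end{equation}

\medskip\noindent\textbf{Step 1: $a$ and $a'$ belong to $\cS$.}
By \eqref{ode}, the map $Z(t)=p(\cdot+t)$ solves the linear differential equation
\[
\dot Z(t)=-(1-q_0)\lambda(\cdot+t)Z(t)+\nu*\{\lambda(\cdot+t)Z(t)\}
\]
in $C(\TT)$. Its coefficient is an entire function of $t$ with values in the bounded operators. Hence $Z$ and $p$ are entire, and \eqref{ode} holds throughout $\mathbb{C}$.

Write the periodization of $\nu$ as a trigonometric polynomial plus a function of $L^1$ norm at most $q_0/4$. The convolution of the first part with $a$ is a fixed trigonometric polynomial. With $M_p(y)=\max_{|\mathrm{Im}\,z|\le y}|p(z)|$, vertical integration of \eqref{ode} gives
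\[
M_p(y)\le Ce^{Cy}+(1-3q_0/4)\int_0^yM(s)M_p(s)\,\dd s .
\]
By Gronwall's inequality, $\log M_p(y)\le(1-3q_0/4)I(y)+O(y)$. Since $a=\lambda p$ and $\log M(y_n)=o(I_n)$, we have $a\in\cS$. Then $a'\in\cS$ by \eqref{dom}.

\medskip\noindent\textbf{Step 2: the hazard.}
Use \eqref{P} on $\cW_1$, summed over marks, noting that $\sum_xV_t(x)=(b\phi)(t)$. Put $t=s-d$, multiply by $e^{\lb d}$, and integrate over $d\in[l,l+1]$. The first term of \eqref{P} becomes the convolution of $a$ with a finite measure, and similarly for $\theta'$. With $\bar V=\int_0^1b\phi>0$, equivalence gives
\[
\bar V\psi-e^{(\lb-\lb')l}J\psi'\in\cS\quad(l=0,1),\qquad J(s)=\int_0^1(b'\phi')(s-u)\,e^{(\lb-\lb')u}\,\dd u .
\]
If $\lb\ne\lb'$, eliminating $J\psi'$ gives $\psi\in\cS$, contrary to \eqref{free}. So $\lb=\lb'$ and $J$ is constant. Choose the scale of $\chi'$ so that $J=\bar V$. Then $\psi'-\psi\in\cS$, and $\chi'-\chi\in\cS$ by \eqref{K}.

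The function $g=\log(\chi'/\chi)$ is entire, periodic and real on $\mathbb{R}$. By \eqref{chibound} and \eqref{small}, $\mathrm{Re}\,g\le CI_n$ at height $y_n-u_n/2$. The mean of $\mathrm{Re}\,g$ over a period does not depend on the height, so its $L^1$ norm there is $O(I_n)$. Its $j$th Fourier coefficient at height $y$ is $\hat g_j\cosh(2\pi jy)$. Summing the Fourier series of $g$, we get $|g|=O(I_n/u_n)=O(I_n^{3/2})$ at heights $\pm(y_n-u_n)$.

By \eqref{small}, there is an integer $k_n=O(I_n^{3/2})$ with $|g-2\pi ik_n|\le2e^{-q_0I_n/5}$ on $S_n$. Suppose that $g\not\equiv0$. By Jensen's formula,
\[
L_n(y)=\int_0^1\log|g(x+iy)-2\pi ik_n|\,\dd x
\]
is convex in $y$. Since $g$ is real on $\mathbb{R}$,
\[
-\infty<2\int_0^1\log|g|\le2L_n(0)\le L_n(y_n-u_n)+L_n(u_n-y_n)\le-q_0u_nI_n/5+O(\log I_n).
\]
The right side tends to $-\infty$, because $1/u_n=O(I_n^{1/2})$. This contradiction shows that $\chi'=\chi$ and $\lambda'=\lambda$.

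\medskip\noindent\textbf{Step 3: the episode law.}
Equation \eqref{P} now reads
\begin{equation}\label{diff}
\sum_{w=v\,d\,z}e^{-\lb d}\psi(t+|v|+d)\{V_t(v)r(z)-V'_t(v)r'(z)\}=(a'*m'_w-a*m_w)(t).
\end{equation}
We use the following observation.

\smallskip\noindent
$(\ast)$ Let $f\in L^1(\TT)$ satisfy $f(t)\psi(t+u)=(a*\mu_u+a'*\mu'_u)(t)$ for almost all $t$ and $u\in[0,1]$, where $\mu_u,\mu_u'$ are signed measures with integrable norms. Then $f=0$.

\smallskip\noindent
Indeed, putting $t=s-u$ and integrating against $e_j(u)$ gives $\hat f_je_j\psi\in\cS$, so $\hat f_j=0$ by \eqref{free}.

We prove by induction that $V=V'$ and $r=r'$ on $\cW_k$. For $k=0$, \eqref{diff} on $\cW_1$ and $(\ast)$ give $V_t(x_0)r(x_1)=V'_t(x_0)r'(x_1)$. Summing over $x_1$ gives $V=V'$, and then summing over $x_0$ gives $r=r'$.

Let $k\ge1$ and assume the claim for shorter patterns. Apply \eqref{diff} to $w=x_0\,d\,v\,u\,x_1$, where $v\in\cW_{k-1}$ and $d,u$ are the first and last gaps. Only the splits at these two gaps contribute, so the left side is
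\[
V_t(x_0)e^{-\lb d}\psi(t+d)(r-r')(v\,u\,x_1)+(V_t-V_t')(x_0\,d\,v)\,e^{-\lb u}\psi(t+d+|v|+u)\,r(x_1).
\]
Fix $x_1$, an integer $l\ge0$, and $v$ outside a null set. Put $t=s-d$, sum over $x_0$, and integrate against $e^{\lb(d+u)}e_{-j}(u)$ over $d\in[0,1]$ and $u\in[l,l+1]$. As functions of $s$,
\[
c_j\psi+\hat\psi_j\,e_j(\cdot+|v|)\,B\in\cS,\qquad c_j=\bar V\int_l^{l+1}(r-r')(v\,u\,x_1)\,e^{\lb u}e_{-j}(u)\,\dd u ,
\]
where the function $B\in L^1(\TT)$ does not depend on $j$.

By \eqref{K}, $\psi$ is nonconstant, so it has at least two nonzero Fourier coefficients. Given $j$, choose $h\ne j$ with $\hat\psi_h\ne0$. Eliminating $B$ between the relations for $j$ and $h$ gives
\[
\{c_j\hat\psi_h\,e_h(\cdot+|v|)-c_h\hat\psi_j\,e_j(\cdot+|v|)\}\,\psi\in\cS .
\]
By \eqref{free}, $c_j=0$. As $j$ and $l$ are arbitrary, $r=r'$ on $\cW_k$. Only the split at the last gap now remains in \eqref{diff}, and $(\ast)$ gives $V=V'$ on $\cW_k$. This completes the induction. Since $r$ determines $q$, we conclude that $q'=q$. \hfill$\square$

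\subsection*{A.4. Proof of Lemma \ref{lem:examples}}

(a) If $\lambda$ is not analytic, then $\sum_j|\hat\lambda_j|e^{\alpha|j|}=\infty$ for every $\alpha>0$. Given $\alpha_n\to0$, continuity in $H_n$ therefore allows us to arrange that $\epsilon_n=\alpha_n^{1/2}$. This sequence is admissible. The functions $h\in A$ with $\|hD_n\lambda\|_A=o(\epsilon_n)$ form an ideal that does not contain $1$. They have a common zero, which is a rough point.

\medskip\noindent
(b) A nonconstant periodic step function has an upward and a downward jump. Both satisfy (R1), and their difference is not a period. For a spline of degree $\ell$, the derivative $\lambda^{(\ell)}$ likewise has an upward and a downward jump. It suffices to show that each jump point of $\lambda^{(\ell)}$ satisfies (R2).

Let the jumps be $c_k\neq0$ at the points $\tau_k$. Integration by parts gives
\[
\hat\lambda_j=(2\pi ij)^{-\ell-1}\Big\{\sum_kc_ke_{-j}(\tau_k)+O(1/|j|)\Big\}.
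\]
Take the admissible sequence from (a). For $j\ge1$, put $\pi_n(j)=\omega_n(j)j^{-\ell-1}/Z_n$, where $Z_n$ makes the sum equal to one. Then $\epsilon_n\le CZ_n$, so $\pi_n(j)\to0$ for each $j$. The Lipschitz property of $\log(1+\omega_n)$ further gives $\sum_j|\pi_n(j+1)-\pi_n(j)|\to0$. By summation by parts, $\sum_j\pi_n(j)e_j(s)\to0$ for $s\notin\mathbb{Z}$.

Define
\[
\Lambda_n(f)=(2\pi i)^{\ell+1}Z_n^{-1}\sum_{j\ge1}\hat f_je_j(\tau_k),\qquad\text{so that}\quad|\Lambda_n(f)|\le C\|f\|_A/\epsilon_n .
\]
The preceding facts show that $\Lambda_n(hD_n\lambda)\to c_kh(\tau_k)$ when $h=e_l$. By the uniform bound, this extends to all $h\in A$. If $\|hD_n\lambda\|_A=o(\epsilon_n)$, the limit is zero, and hence $h(\tau_k)=0$.

\medskip\noindent
(c) Let $U_n$ be the set of positive smooth $\lambda$ for which one can choose $\alpha_n$, $H_n$ and an integer $L_n\ge n$ with
\[
n\alpha_n<\epsilon_n<1/n,\qquad\|D_n\lambda/\epsilon_n-\cos(2\pi L_n\,\cdot)\|_A<1/n .
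\]
This set is open, because $D_n$ is bounded on $A$. To see that it is dense, let $\lambda_*$ be a positive trigonometric polynomial, and take
\[
\lambda(t)=\lambda_*(t)+\alpha^{1/2}(e^{\alpha L}-1)^{-1}\cos(2\pi Lt),\qquad\alpha_n=\alpha,\quad H_n=\alpha L,\quad L_n=L .
\]
Then $D_n\lambda=\alpha^{1/2}\cos(2\pi L\,\cdot)+O(\alpha)$ uniformly in $L$. So $\lambda\in U_n$ for a small fixed $\alpha$ and all large $L$, and $\lambda\to\lambda_*$ in $C^\infty(\TT)$ as $L\to\infty$.

By Baire's theorem, $\bigcap_nU_n$ is a dense $G_\delta$ set. Each of its elements has an admissible sequence along which, for every $h\in A$,
\[
\liminf_n\|hD_n\lambda\|_A/\epsilon_n\ge\lim_n\|h\cos(2\pi L_n\,\cdot)\|_\infty=\|h\|_\infty .
\]
Thus every point is rough. Since $\epsilon_n>0$, $\lambda$ is nonconstant, and so $\lambda\in\cR$. \hfill$\square$

\subsection*{A.5. Proof of Theorem \ref{thm:est}}

Under (3.1), $\sup_s\int|K(s,t)-K'(s,t)|\,\dd t\le C\int_0^1|\lambda-\lambda'|$. The transition kernels of the chain in Section A.1 are therefore Lipschitz in $\theta$, in total variation and uniformly in the starting point. They have a common Doeblin bound, so their stationary laws are Lipschitz as well.

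The measure on times of day and configurations that underlies \eqref{rho} is obtained by composing the stationary law with finitely many copies of $q$ and $K$. It is then weighted by the size of the middle episode and divided by the mean size. Hence it is continuous in total variation with respect to $\Delta$. In particular, each $P_\theta(B_i)$ is continuous in $\theta$, and $C_N$ attains its minimum on $\Theta$.

By \eqref{freq}, $C_N(\theta_0)\to0$ almost surely. On this event,
\[
\sum_i2^{-i}|P_{\hat\theta_N}(B_i)-P_{\theta_0}(B_i)|\le C_N(\hat\theta_N)+C_N(\theta_0)\le2C_N(\theta_0)\to0 .
\]
Every limit point of $\hat\theta_N$ is thus equivalent to $\theta_0$. By (3.2) and Theorems~\ref{thm:rough} and~\ref{thm:entire}, it equals $\theta_0$. Compactness gives $\Delta(\hat\theta_N,\theta_0)\to0$.

Finally, with the supremum taken over rules of width $k$,
\[
0\le R_{\theta_0}(\delta_{\hat\theta_N,k})-R_{\theta_0}(\delta_{\theta_0,k})\le2\sup_\delta|R_{\hat\theta_N}(\delta)-R_{\theta_0}(\delta)| .
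\]
The right side tends to zero by the continuity in total variation just proved. \hfill$\square$

\end{document}
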